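# Finite-sample inference for simultaneous envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that likelihood-based inference for simultaneous envelopes can be made valid in finite samples. Let $nT$ be the likelihood ratio statistic for envelope dimensions $(d_X,d_Y)$ in a regression with $p$ predictors and $r$ responses. We prove that the upper tail of $(n-p-r-2-d_Xd_Y/2)\,T$ lies below that of $\chi^2_{pr-d_Xd_Y}$ at every null parameter. No condition is placed on eigenvalue gaps, signal strength or the distribution of the material variables, and no multiplier above $n-p-r$ has this property. When at most one direction is discarded on each side, we find the least favorable null distribution exactly. We also obtain finite-sample confidence regions for the coefficient matrix and a sharp growth condition for validity of the uncorrected test. The proofs rest on a new waist inequality for the Wishart distribution.

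**Key Words:** Bartlett correction; envelope model; Grassmann manifold; least favorable distribution; likelihood ratio test; singular model; waist inequality.

## 1 Introduction

In the linear regression of $Y\in\mathbb R^r$ on $X\in\mathbb R^p$, an envelope removes variation that has no bearing on the coefficient matrix $\beta$. Cook, Li and Chiaromonte (2010) developed the idea for responses, Cook, Helland and Su (2013) for predictors, and Cook and Zhang (2015) for both at once. An analysis must choose the envelope dimensions and attach a margin of error to the estimate of $\beta$. Both steps are usually justified by letting $n\to\infty$ with everything else fixed, as is the selection theory of Zhang and Mai (2018). Yet envelopes are most useful when $n$ is not large relative to $p$ and $r$.

The obstacle to a finite-sample theory is that the model is singular. When part of the signal is weak, the envelope can be poorly identified, and no sample size makes the usual expansions accurate at all parameters. At singular points, likelihood ratio statistics need not have chi-squared limits (Drton, 2009). For response envelopes, Schott (2013) derived the limiting null distribution as certain nuisance parameters diverge and studied it as an approximation.

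General remedies are conservative even in large samples. Fixing the unknown subspaces at their true values gives a pivotal bound, as in Dufour and Khalaf (2002), but with too many degrees of freedom. The curvature bound of Andrews and Mikusheva (2016) does not recover them when curvature is unbounded. Bounds with the right degrees of freedom are known for rank hypotheses (Schott, 1984; Guggenberger et al., 2012), where the statistic is a function of ordered eigenvalues. The envelope statistic is instead the value of a nonconvex Grassmann optimization.

In this article we bound that statistic by the chi-squared law with the classical degrees of freedom, using an explicit multiplier and no remainder term. The argument uses a symmetry: reversing the sign of the immaterial variables preserves both the model and the sampling law. This lets us decompose the law into low-dimensional log-concave pieces centered on the model. The decomposition adapts the method of Gromov (2003), as developed by Memarian (2011) and Klartag (2017). Its symmetric form follows the treatment of odd maps by Akopyan and Karasev (2018, Section 4). Those works bound metric neighborhoods. The main new step here is a bound on the Wishart likelihood ratio itself within each piece.

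Section 2 defines the hypothesis. Section 3 gives the results on testing and Section 4 those on confidence regions. Section 5 states the inequalities behind them, and Section 6 discusses limitations. Proofs are in the Supplement.

We use the following notation. Let $S_A$ be the sample covariance matrix of a vector $A$, and let $C=(X^T,Y^T)^T$. Define
$$\mathcal I(A;B)=\log|S_A|+\log|S_B|-\log|S_{(A,B)}|,\qquad \mathcal I(A;B\mid D)=\mathcal I(A;(B,D))-\mathcal I(A;D).$$
These are twice the Gaussian mutual informations, so they are nonnegative and obey the chain rule. For a semi-orthogonal $G$, the matrix $(G,G_0)$ is orthogonal. We write $V\preceq W$ if $\Pr(V>x)\le\Pr(W>x)$ for all $x$, and $\chi^2_{k,\alpha}$ for the upper $\alpha$ quantile of $\chi^2_k$. Degrees of freedom may be fractional.

## 2 The envelope hypothesis

Fix $0\le d_X\le p$ and $0\le d_Y\le r$, and put
$$b_X=p-d_X,\qquad b_Y=r-d_Y,\qquad k=pr-d_Xd_Y,\qquad \nu=n-p-r-2.$$
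We assume throughout that $k\ge1$ and $\nu>0$.

**Definition 1.** *The sample $(X_i,Y_i)$, $i\le n$, satisfies $H(d_X,d_Y)$ if there are semi-orthogonal $L\in\mathbb R^{p\times d_X}$ and $R\in\mathbb R^{r\times d_Y}$ such that:*

1. *the samples $\{(L^TX_i,R^TY_i)\}$, $\{L_0^TX_i\}$ and $\{R_0^TY_i\}$ are mutually independent;*
2. *the last two are i.i.d. normal with positive definite covariance matrices;*
3. *the first has a nonsingular sample covariance matrix almost surely.*

For i.i.d. normal data this is the model of Cook and Zhang (2015), with envelope dimensions at most $d_X$ and $d_Y$. We call that case the *normal null*. Definition 1 is much wider. The material part $(L^TX,R^TY)$ may be heavy-tailed, serially dependent, nonlinearly related or fixed by design.

The normal likelihood ratio statistic against an unrestricted covariance matrix is $nT$, where
$$T=\min_{G,H}F(G,H),\qquad F(G,H)=\log|S_{(G^TX,H^TY)}|+\log|S_{G_0^TX}|+\log|S_{H_0^TY}|-\log|S_C|.$$
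The minimum is over semi-orthogonal $G\in\mathbb R^{p\times d_X}$ and $H\in\mathbb R^{r\times d_Y}$ (Cook and Zhang, 2015, Supplement D.4). We use two rearrangements:
$$F(G,H)=\mathcal I(H_0^TY;(X,H^TY))+\mathcal I(G_0^TX;(G^TX,H^TY)),\tag{2.1}$$
$$F(G,H)=\mathcal I(X;Y)-\mathcal I(G^TX;H^TY)+\mathcal I(G^TX;G_0^TX)+\mathcal I(H^TY;H_0^TY).\tag{2.2}$$

## 3 Testing the dimensions

### 3.1 A chi-squared bound

Define
$$\delta=\frac{\min(d_Xb_Y,\;d_Yb_X)^2}{2k},\qquad m=n-p-r-2-\delta .$$
Since $b_Xb_Y\le k$, we have $\delta\le d_Xd_Y/2$. For a response envelope or a predictor envelope alone, $\delta=0$.

**Theorem 1.** *Under $H(d_X,d_Y)$,*
$$\Pr(mT>x)\le\Pr(\chi^2_k>x)\qquad\text{for all }x\ge\max(k,2).$$

Thus rejecting when $mT>\chi^2_{k,\alpha}$ gives a test of level $\alpha$ for every $\alpha\le0.15$. The pairs that are not rejected form a finite-sample confidence set for the envelope dimensions. For fixed $p$ and $r$ we have $m/n\to1$, so the correction costs no asymptotic power.

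For example, setting (I) in Section 7.3 of Cook and Zhang (2015) has $p=6$, $r=8$, $d_X=d_Y=2$ and $n=100$. Theorem 1 refers $83.27\,T$ to $\chi^2_{44}$. The pivotal bound $T\le F(L,R)$ would use 64 degrees of freedom.

### 3.2 The least favorable distribution

Let $B_{ij}\sim\mathrm{Beta}\{(n-i-j)/2,\,1/2\}$ be independent, and define
$$T_*=-\sum_{(i,j)}\log B_{ij}.$$
The sum is over the $k$ pairs with $1\le i\le p$ and $1\le j\le r$ for which $i>d_X$ or $j>d_Y$.

**Theorem 2.** *For every $x$, the supremum of $\Pr(T>x)$ over the normal null is at least $\Pr(T_*>x)$. If $b_X\le1$ and $b_Y\le1$, then $T\preceq T_*$ throughout $H(d_X,d_Y)$, so the supremum equals $\Pr(T_*>x)$.*

The first assertion uses Schott's (2013) idea of letting nuisance parameters diverge. It shows that the multiplier in Theorem 1 is within $2+\delta$ of the best possible. Indeed, $T_*\ge-\log B_{pr}$, whose tail is at least a constant times $e^{-(n-p-r)x/2}$. Any multiplier above $n-p-r$ therefore violates Theorem 1 for large $x$.

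The second assertion gives tests of exact size. In particular, the hypothesis that a proper response envelope exists has $d_X=p$ and $d_Y=r-1$. Referring $(n-p-r)(e^T-1)/p$ to the $F_{p,\,n-p-r}$ distribution tests it with size exactly $\alpha$.

The two theorems also determine when the customary test is reliable.

**Corollary 1.** *Fix $0<\alpha\le0.1$, and let $\alpha_n$ be the supremum of $\Pr(nT>\chi^2_{k,\alpha})$ over the normal null. Then $\alpha_n>\alpha$ for every $n$. If $p,r,d_X,d_Y$ vary with $n$ and $\delta=O(p+r)$, then*
$$\alpha_n\to\alpha\quad\Longleftrightarrow\quad (p+r)\sqrt k=o(n).$$

He et al. (2021) found thresholds of this kind for regular multivariate hypotheses.

## 4 Confidence regions for $\beta$

Let $d=\min(d_X,d_Y)\ge 1$ and $k_\beta=d(p+r-d)$. For a $p\times r$ matrix $B$ of rank at most $d$, put $e=Y-B^TX$ and
$$T(B)=\mathcal I(X;e)+\min_{G}\mathcal I(G^TX;G_0^TX)+\min_{H}\mathcal I(H^Te;H_0^Te).\tag{4.1}$$
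Here $G$ and $H$ are as before, subject to $\mathrm{span}(B)\subseteq\mathrm{span}(G)$ and $\mathrm{span}(B^T)\subseteq\mathrm{span}(H)$. Then $nT(B)$ is the likelihood ratio statistic for the envelope model with $\beta=B$ against the unrestricted model. We invert it in the manner of Anderson and Rubin (1949).

**Theorem 3.** *For $\alpha\le0.15$, the region $\mathcal C=\{B:\ mT(B)\le\chi^2_{k+k_\beta,\alpha}\}$ contains $\beta$ with probability at least $1-\alpha$ at every point of the normal null.*

The region retains the efficiency gains of the envelope. Fix $p$, $r$ and a parameter near which the model is a smooth manifold of codimension $k$. By the usual quadratic expansion of the likelihood, a linear function of $B\in\mathcal C$ differs from its envelope estimate by at most $(\chi^2_{k+k_\beta,\alpha}-nT)_+^{1/2}$ *envelope* standard errors, plus $o_p(n^{-1/2})$. Since $nT\to\chi^2_k$ in distribution and $k\le k_\beta^2$, the limiting squared multiplier has mean at most $c_\alpha k_\beta$, where $c_\alpha$ depends only on $\alpha$. The efficient Wald region has squared multiplier $\chi^2_{k_\beta,\alpha}\ge k_\beta$.

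## 5 Waist inequalities

In Sections 5.1 and 5.2, and in their proofs, $k$ and $\nu$ are generic parameters.

### 5.1 Decomposition into plates

Let $\Omega\subset\mathbb R^N$ be bounded, open, convex and symmetric. Let $\pi$ be an even, continuous probability density on $\mathbb R^N$ that is positive exactly on $\Omega$. Assume that $\psi=-\log\pi$ is smooth and strictly convex on $\Omega$. Fix $\gamma>0$.

**Definition 2.** *A $k$-plate with center $c\in\Omega$ is a probability law on a $k$-dimensional affine plane through $c$, with density proportional to $\pi h$. Here $h$ is smooth, positive and log-concave, and $\pi^\gamma h$ attains its maximum over the plane at $c$.*

**Proposition 1.** *Let $1\le k<N$, and let $M$ be a smooth $(N-k)$-manifold without boundary, with a smooth involution $\iota$. Let $f:M\to\mathbb R^N$ be smooth and proper, with $f\circ\iota=-f$. Suppose $f^{-1}(0)$ is a single point, at which $df$ is injective. Then $\pi$ is a weak limit of finite mixtures of $k$-plates with centers in $f(M)$.*

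No bound on the curvature of $f(M)$ is required. This is why weak identification does no harm.

### 5.2 Reducing one side

Write $\mathbb R^q=\mathbb R^s\oplus\mathbb R^u\oplus\mathbb R^b$. For a $b$-dimensional subspace $\mathcal E\subseteq\mathbb R^u\oplus\mathbb R^b$ with orthogonal projection $P$, define
$$S_{\mathcal E}=PSP+(I-P)S(I-P),\qquad \tau(S)=\min_{\mathcal E}\log|S_{\mathcal E}|-\log|S|.$$
Let
$$S=\begin{pmatrix}\theta_1&U\\U^T&\theta_0\end{pmatrix},$$
where $\theta_1$ and $\theta_0$ are positive definite of orders $s+u$ and $b$. Suppose that, given $\theta=(\theta_1,\theta_0)$, the block $U$ has density proportional to $|S|^{\nu/2}$ on $\{S>0\}$, with $\nu>0$. We then say that $\tau=\tau(S)$ has *type* $(s,u,b;\nu)$. If $sb=0$, then $\tau=0$.

**Proposition 2.** *Let $\tau$ have type $(s,u,b;\nu)$, and let $k=sb\ge1$.*

*(a) If $u=0$, then $\nu\tau\preceq\chi^2_k$.*

*(b) If $b=1$, then $\tau\preceq-\log\mathrm{Beta}(\nu/2+1,k/2)$, with equality in law when $u=0$.*

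*(c) In all cases, $\nu\tau\preceq\chi^2_{k+k^2/(4\nu)}$.*

*(d) Let $\chi^2_j$, $j\ge0$, be independent of $\tau$. Let $0<\kappa\le k+j$ and $c=\kappa/\{2(k+j)-\kappa\}$. Then*
$$\Pr\{c(\nu\tau+\chi^2_j)>x\}\le\Pr(\chi^2_\kappa>x)\qquad\text{for }x\ge\max(\kappa,2).$$

### 5.3 Reducing both sides

To combine the two sides, we run one cycle of the alternating algorithm of Cook and Zhang (2015), started at the true $L$. This is only a device for the proof. Let $\mathcal F$ be the $\sigma$-field generated by $(L^TX_i,Y_i)$, $i\le n$.

**Lemma 1.** *Under $H(d_X,d_Y)$ we have $T\le T_1+T_2+T_3$, where:*

1. *$T_1$ is $\mathcal F$-measurable and has type $(d_X,d_Y,b_Y;\nu+b_X)$;*
2. *$T_2$ is independent of $(\mathcal F,T_3)$ and has type $(b_Y,0,b_X;\nu)$;*
3. *given $\mathcal F$, $T_3$ has type $(d_Y,d_X,b_X;\nu+b_Y)$.*

The three terms have $d_Xb_Y$, $b_Xb_Y$ and $d_Yb_X$ degrees of freedom, which sum to $k$.

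## 6 Discussion

The guarantees concern the global minima $T$ and $T(B)$. An algorithm that stops at a local minimum reports a larger value, so only its non-rejections are automatically reliable. Normality of the immaterial variables is also used. Theorem 3 treats $(d_X,d_Y)$ as upper bounds fixed in advance and does not account for their selection.

We have not proved $T\preceq T_*$ when more than one direction is discarded on a side. We conjecture that it holds. In that case Theorems 1 and 2 place the worst-case upper tail between those of $T_*$ and $\chi^2_k/m$, provided $m>0$.

## References

Akopyan, A. and Karasev, R. (2018). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.*, **20**, 46–63.

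Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica*, **84**, 1249–1264.

Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *J. R. Statist. Soc. B*, **75**, 851–877.

Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica*, **20**, 927–1010.

Cook, R. D. and Zhang, X. (2015). Simultaneous envelopes for multivariate linear regression. *Technometrics*, **57**, 11–25. Section numbers refer to the December 2013 manuscript.

Diaconis, P. and Zabell, S. (1991). Closed form summation for classical distributions: variations on a theme of de Moivre. *Statist. Sci.*, **6**, 284–302.

Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.*, **37**, 979–1012.

Dufour, J.-M. and Khalaf, L. (2002). Simulation based finite and large sample tests in multivariate regressions. *J. Econometrics*, **111**, 303–322.

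Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, **13**, 178–215.

Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012). On the asymptotic sizes of subset Anderson–Rubin and Lagrange multiplier tests in linear instrumental variables regression. *Econometrica*, **80**, 2649–2666.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika*, **108**, 741–748.

Klartag, B. (2017). Convex geometry and waist inequalities. *Geom. Funct. Anal.*, **27**, 130–164.

Memarian, Y. (2011). On Gromov's waist of the sphere theorem. *J. Topol. Anal.*, **3**, 7–36.

Schott, J. R. (1984). Optimal bounds for the distributions of some test criteria for tests of dimensionality. *Biometrika*, **71**, 561–567.

Schott, J. R. (2013). On the likelihood ratio test for envelope models in multivariate linear regression. *Biometrika*, **100**, 531–537.

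Zhang, X. and Mai, Q. (2018). Model-free envelope dimension selection. *Electron. J. Statist.*, **12**, 2193–2216.

# Supplement: Proofs and Technical Details

## A Proof of Proposition 1

Let $\Pi$ be the law with density $\pi$. It suffices to approximate $\Pi(\cdot\mid K)$ for a symmetric compact convex $K\subset\Omega$ with nonempty interior.

### A.1 Centers of cells

For $\sigma>0$ and a convex cell $Q\subseteq K$ of positive volume, set
$$h_Q(x)=\frac1{\mathrm{vol}(Q)}\int_Qe^{-\|x-y\|^2/(2\sigma^2)}dy.$$
This function is log-concave by Prékopa's theorem on marginals of log-concave functions. Hence $\pi^\gamma h_Q$ has a unique maximizer $c(Q)\in\Omega$. Uniqueness gives $c(-Q)=-c(Q)$. It also makes $c(Q)$ continuous under $L^1$ convergence of the indicator of $Q$.

Stationarity at $c=c(Q)$ reads $\bar y-c=\gamma\sigma^2\nabla\psi(c)$, where $\bar y\in Q$ is a weighted mean. By monotonicity of $\nabla\psi$,
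$$\|\bar y-c\|^2\le\gamma\sigma^2\,\nabla\psi(\bar y)^T(\bar y-c).$$
So $c(Q)$ is within $O(\sigma^2)$ of $Q$, uniformly in $Q$.

Suppose $Q$ lies within $\sigma^2$ of a $k$-plane. Let $\mu_Q$ be the plate with $h=h_Q$ on the parallel plane through $c(Q)$. The projection $y'$ of $y\in Q$ on that plane satisfies $\|y-y'\|=O(\sigma^2)$. For bounded uniformly continuous $\varphi$, the integral of $\varphi\pi h_Q$ over the plane is a constant times
$$\int_Qe^{-\|y-y'\|^2/(2\sigma^2)}\,\mathrm E(\varphi\pi)(y'+\sigma Z)\,dy,$$
where $Z$ is standard normal parallel to the plane. As $\sigma\to0$, the integrand is $\varphi(y)\pi(y)+o(1)$ uniformly. Since $\pi$ is bounded below on $K$,
$$\int\varphi\,d\mu_Q=\mathrm E_\Pi(\varphi\mid Q)+o(1)$$
uniformly in $Q$. It remains to partition $K$, for each $\sigma$, into such thin cells with centers in $f(M)$.

### A.2 A family of partitions

Let $o=f^{-1}(0)$. Let $\mathcal N$ be the $k$-dimensional orthogonal complement of the image of $df_o$, and let $e$ be a unit vector in that image. For a unit vector $\xi\in\mathcal N+\mathrm{span}(e)$, put $K_\xi=\{x\in K:\xi^Tx\ge0\}$.

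Take a complete binary tree with $J$ leaves. Its levels of internal nodes form $\binom N{k+1}$ consecutive runs of length $\ell$, one run for each $(k+1)$-dimensional coordinate subspace $E$. Give each node $w$ in the run of $E$ a unit vector $(v_w,t_w)\in E\times\mathbb R$. The root has cell $K_\xi$. Each node passes the part $\{v_w^Tx\ge t_w\}$ of its cell to its left child and the part $\{v_w^Tx\le t_w\}$ to its right child. The parameters form a closed manifold $\Xi$ of dimension
$$k+(k+1)(J-1)=(k+1)J-1.$$

Let $\Gamma$ be the product of $\mathbb Z_2$ and the automorphism group of the tree, so $|\Gamma|=2^J$. The generator of $\mathbb Z_2$ negates $\xi$ and every $v_w$, and hence negates every cell. A tree automorphism moves the parameters with their nodes, negating $(v_w,t_w)$ when it sends the left child of $w$ to a right child. It therefore permutes the leaf cells.

This action is free. An element with nontrivial $\mathbb Z_2$ component moves $\xi$. A nontrivial tree automorphism fixes some node while exchanging its children, and so negates that node's parameter.

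For a leaf $\lambda$ with cell $Q_\lambda$, put $p_\lambda=\Pi(Q_\lambda\mid K_\xi)$ and $c_\lambda=\min(1,Jp_\lambda)\,c(Q_\lambda)$, with $c_\lambda=0$ if $p_\lambda=0$. Then
$$\Phi=(c_\lambda,\;p_\lambda-1/J)_\lambda$$
is a continuous map from $\Xi$ to $\mathcal Y=(\mathbb R^N)^J\times\mathbb R_0^J$, where $\mathbb R^J_0$ consists of vectors with sum zero. It is equivariant when $\Gamma$ acts on $\mathcal Y$ by permuting leaves and negating the $\mathbb R^N$ components.

### A.3 A parity argument

We show that $\Phi$ meets $f(M)^J\times\{0\}$. Equivariant maps $\Xi\to\mathcal Y$ are sections of the vector bundle $(\Xi\times\mathcal Y)/\Gamma$ over $\Xi/\Gamma$. Let $\Gamma$ act on $M^J$ by permutations and by $\iota$. The map $(f,\dots,f,0)$ induces a proper smooth map from $(\Xi\times M^J)/\Gamma$ into this bundle, of codimension $kJ+J-1=\dim\Xi$.

Each section has a mod 2 intersection number with that map. This number is invariant under homotopy and vanishes if the images are disjoint. All sections are homotopic, so it suffices to find one with intersection number 1.

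For each $E$ fix a linear surjection $A_E:E\to\mathcal N$, and write $A_w=A_E$ for nodes in its run. Define the equivariant map
$$\Phi_{0,\lambda}=\eta\,(P_{\mathcal N}\xi,0)+\eta\sum_{w\text{ above }\lambda}\pm(A_wv_w,t_w),$$
with the plus sign when $\lambda$ lies under the left child of $w$.

Properness, $f^{-1}(0)=\{o\}$ and the inverse function theorem show that a small ball about 0 in $\mathcal N$ has preimage $\{o\}$. Moreover, $f$ is transverse to $\mathcal N$ at $o$. For small $\eta>0$, the intersections are therefore the zeros of $\Phi_0$. They are transverse if they are nondegenerate zeros of a map into $\mathcal N^J\times\mathbb R_0^J$.

The constant vector and the sign patterns of the nodes form the Haar basis of $\mathbb R^J$. Thus $\Phi_0=0$ exactly when $P_{\mathcal N}\xi=0$ and every $(A_wv_w,t_w)=0$. Each of these $J$ equations has two nondegenerate solutions on its sphere. The $2^J$ zeros form one $\Gamma$-orbit, so the intersection number is 1.

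We obtain a partition of $K_\xi$ into cells of equal mass with centers in $f(M)$. These cells and their negatives partition $K$, and $f(M)$ is symmetric.

### A.4 The cells are thin

Let $Q$ be a cell at the start of the run of $E$, and let $Q'$ be a descendant at its end. Then $\Pi(Q')=2^{-\ell}\Pi(Q)$, and $Q'=Q\cap P_E^{-1}(P_EQ')$. Suppose $P_EQ'$ contains a ball of radius $\rho$ centered at $P_Ex$, where $x\in Q'$. With $D=\mathrm{diam}\,K$, we have $Q'\supseteq x+(\rho/D)(Q-x)$. Hence
$$2^{-\ell}\ge\frac{\min_K\pi}{\max_K\pi}\,(\rho/D)^N.$$
So $\rho\le\rho_\ell$ for a constant $\rho_\ell$ that tends to zero as $\ell\to\infty$.

By the Cauchy–Binet formula, every $(k+1)$-plane projects on some $E$ with absolute determinant at least $\binom N{k+1}^{-1/2}$. The singular values are at most 1, so each obeys the same lower bound. Hence no leaf cell contains a $(k+1)$-dimensional disc of radius greater than $\binom N{k+1}^{1/2}\rho_\ell$.

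By John's theorem, each leaf cell lies between an ellipsoid and its $N$-fold dilation. It therefore lies within $N\binom N{k+1}^{1/2}\rho_\ell$ of a $k$-plane. Taking $\ell$ large completes the proof. □

## B Proof of Proposition 2

### B.1 Reduction to rays

Condition on $\theta$. The law of $\theta_1^{-1/2}U\theta_0^{-1/2}$ does not depend on $\theta$, and $\tau$ is continuous. Each assertion bounds $\mathrm E\varphi(\tau)$ for a bounded, nonnegative, nondecreasing, lower semicontinuous $\varphi$. By Fatou's lemma, it suffices to treat Lebesgue-almost every $\theta$.

Suppose $u\ge1$, and put $N=(s+u)b$. The pairs $(\mathcal E,S)$ with $S$ symmetric and $S=S_{\mathcal E}$ form a vector bundle over a Grassmann manifold of dimension $ub$. Its fibers have the same dimension as the space of $\theta$. By Sard's theorem, for almost every $\theta$ the pairs with diagonal blocks $\theta$ form a manifold $M$ of dimension $ub=N-k$.

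The map $f(\mathcal E,S)=U$ is proper on $M$. Reversing the last $b$ coordinates gives an involution under which $f$ is odd. Since $s\ge1$, almost every $\theta_1$ has no eigenvector in $\mathbb R^u$, and we assume this too.

If $U=0$, then $\mathcal E$ is spanned by eigenvectors of $\theta_1\oplus\theta_0$ lying in $\mathbb R^u\oplus\mathbb R^b$. Their $\mathbb R^u$ components must vanish, so $\mathcal E=\mathbb R^b$. Thus $f^{-1}(0)$ is one point.

Near this point, write $\mathcal E$ as the column span of $(G^T,I_b)^T$, where the first $s$ rows of $G$ vanish. Invariance of $\mathcal E$ means $\theta_1G+U=G(U^TG+\theta_0)$. At $G=0$, $U=0$ this gives
$$dU=dG\,\theta_0-\theta_1\,dG.$$
If $dU=0$, then $dG$ maps each eigenvector of $\theta_0$ to zero or to an eigenvector of $\theta_1$ in $\mathbb R^u$. Hence $dG=0$, and $df$ is injective there.

Proposition 1 now applies to the density of $U$. If $u=0$, that density is itself a plate, with center 0 and $h=1$. By the portmanteau theorem, it suffices to prove the bounds on each plate. By polar coordinates, it suffices to prove them on each ray from its center.

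On such a ray $S=S_0+tA$, where $S_0=(S_0)_{\mathcal E}$ for some $\mathcal E$. The density of $t$ is proportional to
$$t^{k-1}|S|^{\nu/2}h(t),\qquad 0<t<t_1,\tag{B.1}$$
where $h$ is log-concave and $|S|=0$ at $t_1<\infty$. Moreover,
$$\nu\tau\le W(t):=\nu(\log|S_{\mathcal E}|-\log|S|).$$
The matrix $S_0$ commutes with the projection on $\mathcal E$. Congruence by $S_0^{-1/2}$ thus leaves $W$ and the law of $t$ unchanged, so we take $S_0=I$. Either $W\equiv0$, or $W>0$ for all $t>0$.

### B.2 Part (b)

Take $\gamma=1+(k+1)/\nu$. Since $b=1$, the matrix $A$ has exactly two nonzero eigenvalues, $a_1>0>a_2$. Put
$$w=1+t(a_1+a_2)/2,\qquad \rho=t(a_1-a_2)/(2w).$$
The extreme eigenvalues of $S$ are $w(1\pm\rho)$, and $|S|=w^2(1-\rho^2)$. For a unit vector $v$ spanning $\mathcal E$, the Kantorovich inequality gives
$$W/\nu=\log(v^TSv\cdot v^TS^{-1}v)\le-\log(1-\rho^2).$$

We have $t\propto\rho w$ and $dt\propto w^2d\rho$. By (B.1), the density of $\rho\in(0,1)$ is proportional to
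$$\rho^{k-1}(1-\rho^2)^{\nu/2}\cdot w^{\nu+k+1}h.$$
The logarithm of $w^{\nu+k+1}h$ is concave in $t$. Its derivative at zero equals that of $\log(|S|^{\gamma\nu/2}h)$, which vanishes by Definition 2. So this factor is nonincreasing in $t$, and hence in $\rho$. Therefore $\rho^2\preceq\mathrm{Beta}(k/2,\nu/2+1)$.

When $u=0$, both $w$ and $h$ equal 1 and all the inequalities are equalities. This proves (b).

### B.3 An inequality along a ray

For the remaining parts take $\gamma=1$. Then $(\log h)'\le-(\nu/2)\,\mathrm{tr}A$, so
$$t\frac d{dt}\log(|S|^{\nu/2}h)\le-D,\qquad D=\frac\nu2(\mathrm{tr}S+\mathrm{tr}S^{-1}-2q).$$
Let $g>0$ be bounded, continuous and piecewise smooth, with $\mu=1-2g'/g\ge0$. The function $t^k|S|^{\nu/2}h\,g(W)$ vanishes at both ends of the ray. Integrating its derivative gives
$$\mathrm E\left[g(W)\left\{D+\tfrac12(\mu(W)-1)\,tW'-k\right\}\right]\le0.\tag{B.2}$$

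Write $S=S_{\mathcal E}^{1/2}(I+B)S_{\mathcal E}^{1/2}$. The matrix $B$ is block off-diagonal relative to $\mathcal E$, so its nonzero eigenvalues come in pairs $\pm\rho_i$. Put
$$y_i=-\log(1-\rho_i^2),\qquad K=S_{\mathcal E}^{-1},\qquad Z=(I-B^2)^{-1}-I.$$
Then $W=\nu\sum y_i$, and the nonzero eigenvalues of $Z$ are the numbers $e^{y_i}-1$, each taken twice.

The block diagonal part of $(I+B)^{-1}$ is $I+Z$. Hence
$$\mathrm{tr}S=\mathrm{tr}K^{-1},\qquad \mathrm{tr}S^{-1}=\mathrm{tr}\,K(I+Z),\qquad tW'=\nu(\mathrm{tr}S^{-1}-\mathrm{tr}K)=\nu\,\mathrm{tr}KZ.$$
In particular, $W$ is strictly increasing unless it vanishes identically. Substitution gives
$$D+\tfrac12(\mu-1)tW'=\frac\nu2\{\mathrm{tr}K^{-1}+\mathrm{tr}\,K(I+\mu Z)-2q\}.\tag{B.3}$$

Expanding $\|K^{-1/2}-K^{1/2}(I+\mu Z)^{1/2}\|_F^2\ge0$ shows that (B.3) is at least $\nu\{\mathrm{tr}(I+\mu Z)^{1/2}-q\}$. Since $e^y-1\ge y+y^2/2$, this is at least
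$$\mu W-\nu\sum_i\Delta(\mu,y_i),\qquad \Delta(\mu,y)=\mu y-2\left\{\sqrt{1+\mu y+\mu y^2/2}-1\right\}.$$

The function $\Delta$ is convex in $\mu$ and vanishes at $\mu=0$ and $\mu=2$. It is therefore nonpositive for $0\le\mu\le2$ and nondecreasing in $\mu$ for $\mu\ge2$. For $\mu\ge2$ it is also convex in $y$ and zero at $y=0$, hence superadditive in $y$. So (B.2) yields
$$\mathrm E\left[g(W)\{\mu(W)W-k-\nu\,\Delta(\mu(W),W/\nu)_+\}\right]\le0.\tag{B.4}$$

If $u=0$, then $K=I$ and (B.3) equals $\nu\mu\sum(e^{y_i}-1)\ge\mu W$. In that case (B.4) holds without the $\Delta$ term.

### B.4 Parts (a), (c) and (d)

We use the Stein equation for the chi-squared law (Diaconis and Zabell, 1991). Let $\Psi$ be the distribution function of $\chi^2_\kappa$. For $x>0$ take
$$g(y)=\frac{\Psi(\min(x,y))\{1-\Psi(\max(x,y))\}}{2y\Psi'(y)}.$$
From $(2y\Psi')'=(\kappa-y)\Psi'$ we obtain, for $y\ne x$,
$$g(y)\{\mu(y)y-\kappa\}=1(y>x)-\Pr(\chi^2_\kappa>x).\tag{B.5}$$
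The same identity shows that $\mu(y)y$ equals $\mathrm E(\chi^2_\kappa\mid\chi^2_\kappa\le y)$ for $y<x$, and $\mathrm E(\chi^2_\kappa\mid\chi^2_\kappa>y)$ for $y>x$.

The hazard rate of $\chi^2_\kappa$ is nondecreasing when $\kappa\ge2$ and at least $1/2$ when $\kappa\le2$. Its mean residual life is thus at most $\max(\kappa,2)$. Hence
$$0\le\mu(y)\le1\quad(y<x),\qquad 1\le\mu(y)\le1+\max(\kappa,2)/y\quad(y>x).\tag{B.6}$$

*Part (a).* Take $\kappa=k$, and combine (B.5) with (B.4) without the $\Delta$ term.

*Part (c).* If $k=1$, then $b=1$, and the result follows from (a) and (b). Otherwise take $\kappa=k+k^2/(4\nu)\ge2$. For $\mu=1+\kappa/y$,
$$1+\frac{\mu y}\nu+\frac{\mu y^2}{2\nu^2}-\left(1+\frac{k+y}{2\nu}\right)^2=\frac{2(\kappa-k)y+y^2}{4\nu^2}\ge0.$$
Thus $\nu\Delta(\mu,y/\nu)\le\kappa-k$. By monotonicity of $\Delta_+$ in $\mu$, we have $\nu\Delta(\mu,y/\nu)_+\le\kappa-k$ for every $\mu$ allowed by (B.6). Now (B.4) and (B.5) give (c).

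*Part (d).* For $x\ge\max(\kappa,2)$, (B.6) gives $0\le\mu\le2$. Put $V=c(W+\chi^2_j)$ and $\tilde\mu=1-c+c\mu(V)$. Since $c\le1$,
$$(1+c)\mu(V)/2\le\tilde\mu\le2.$$
Apply (B.4), conditionally on $\chi^2_j$, to $y\mapsto g(c(y+\chi^2_j))$. The $\Delta$ term vanishes, so $\mathrm E[g(V)(\tilde\mu W-k)]\le0$. Integration by parts in $\chi^2_j$ gives $\mathrm E[g(V)(\tilde\mu\chi^2_j-j)]=0$. Adding the two,
$$\mathrm E[g(V)\mu(V)V]\le\frac{2c(k+j)}{1+c}\,\mathrm Eg(V)=\kappa\,\mathrm Eg(V).$$
By (B.5), $\Pr(V>x)\le\Pr(\chi^2_\kappa>x)$. □

## C Proof of Lemma 1

We first record a distributional fact. Let $Z_1$ be a fixed $n_0\times a$ matrix of full column rank. Let $Z_0$ have $n_0$ independent $N_b(0,\Sigma_0)$ rows, with $n_0\ge a+b$. Write $\theta_1,U,\theta_0$ for the blocks of the Gram matrix $S$ of $(Z_1,Z_0)$.

Then $U$ is normal and independent of the Wishart matrix $\theta_0-U^T\theta_1^{-1}U$. The joint density of $(U,\theta_0)$ is therefore proportional to
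$$|S|^{(n_0-a-b-1)/2}\exp\{-\mathrm{tr}(\Sigma_0^{-1}\theta_0)/2\}.\tag{C.1}$$
Centering the data amounts to taking $n_0=n-1$.

Let $\widehat R$ be an $\mathcal F$-measurable minimizer in
$$T_1=\min_H\mathcal I(H_0^TY;(L^TX,H^TY)),$$
and define
$$T_2=\mathcal I(\widehat R_0^TY;L_0^TX\mid L^TX,\widehat R^TY),\qquad T_3=\min_G\mathcal I(G_0^TX;(G^TX,\widehat R^TY)).$$
By (2.1) and the chain rule, $T\le\min_GF(G,\widehat R)=T_1+T_2+T_3$.

Conditioning on the material sample and applying (C.1) to $R_0^TY$ gives the type of $T_1$. The sample of $L_0^TX$ is independent of $\mathcal F$, so (C.1) also gives the conditional type of $T_3$.

Given $\mathcal F$, regress the sample of $L_0^TX$ on that of $(L^TX,\widehat R^TY)$. The fitted values and residuals are independent, and $T_3$ depends on the residuals only through their Gram matrix. The variable $T_2$ compares these residuals with the corresponding residuals of $\widehat R_0^TY$, which are fixed.

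Apply (C.1) in the residual space, with $n_0=n-1-d_X-d_Y$, $a=b_Y$ and $b=b_X$. Given $\mathcal F$, the fitted values and the Gram matrix, $T_2$ has type $(b_Y,0,b_X;\nu)$. When $u=0$ the law of $\tau$ does not depend on $\theta$, which proves the independence. □

## D Proof of Theorems 1 and 3

*Theorem 1.* Put $k_1=d_Xb_Y$, $k_2=b_Xb_Y$ and $k_3=d_Yb_X$. The hypothesis and the statistic are symmetric in $X$ and $Y$, so assume $k_3\le k_1$. If $k_1=0$, then $T_1=T_3=0$ and Proposition 2(a) suffices.

Otherwise, Lemma 1 and Proposition 2(a) and (c), applied conditionally on $\mathcal F$, give
$$\nu T\preceq(\nu+b_X)T_1+\chi^2_j,\qquad j=k_2+k_3+\frac{k_3^2}{4\nu},$$
with $\chi^2_j$ independent of $T_1$. Apply Proposition 2(d) to $T_1$ with $\kappa=k$. Its constant is
$$c=\frac{k}{2(k_1+j)-k}=\frac1{1+\delta/\nu}.$$
Since $c\nu\ge\nu-\delta=m$, the theorem follows. □

*Theorem 3.* Let $d_0=\mathrm{rank}(\beta)\le d$. At $B=\beta$, the samples of $X$ and $e$ are independent and normal. By (C.1), the first term of (4.1) has type $(p,0,r;\nu)$ and is independent of $(S_X,S_e)$. The other two terms are functions of $S_X$ and $S_e$, respectively, so all three are independent.

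Choose bases beginning with $\mathrm{span}(\beta)$ and $\mathrm{span}(\beta^T)$. The last two terms then have types
$$(d_0,\,d_X-d_0,\,b_X;\ \nu+r)\qquad\text{and}\qquad(d_0,\,d_Y-d_0,\,b_Y;\ \nu+p).$$
The preceding argument applies with total degrees of freedom $k'=pr+d_0(b_X+b_Y)$, which lies between $k$ and $k+k_\beta$. Its correction is $d_0^2\min(b_X,b_Y)^2/(2k')\le\delta$. Thus, for $x=\chi^2_{k+k_\beta,\alpha}\ge\max(k',2)$,
$$\Pr\{mT(\beta)>x\}\le\Pr(\chi^2_{k'}>x)\le\alpha.\qquad\square$$

## E Proof of Theorem 2 and Corollary 1

### E.1 The upper bound

Suppose $b_X,b_Y\le1$. A product of independent $\mathrm{Beta}(a,a')$ and $\mathrm{Beta}(a+a',a'')$ variables is $\mathrm{Beta}(a,a'+a'')$. When $b_X=b_Y=1$, Proposition 2(b) therefore bounds the three terms in Lemma 1 by
$$-\sum_{i\le d_X}\log B_{ir},\qquad-\log B_{pr},\qquad-\sum_{j\le d_Y}\log B_{pj}.$$
The conditional statements in Lemma 1 let us add these as independent variables, and their sum is $T_*$. If $b_X=0$ only the first term is present, and if $b_Y=0$ only the third.

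### E.2 The lower bound

Take $L$ and $R$ to be the leading coordinate vectors, and take the immaterial variables standard normal. By the chain rule,
$$T_\infty:=\mathcal I(X;Y)-\mathcal I(L^TX;R^TY)=-\sum_{(i,j)}\log(1-\rho_{ij}^2).$$
The sum is over the same pairs as in $T_*$. Here $\rho_{ij}$ is the sample partial correlation of the coordinates $x_i$ and $y_j$ given $x_1,\dots,x_{i-1},y_1,\dots,y_{j-1}$.

For $i>d_X$, condition on the responses and on $x_1,\dots,x_{i-1}$. The residual of $x_i$ is spherical, so its successive squared sines $1-\rho_{ij}^2$ are independent with the laws of $B_{ij}$. For $i\le d_X$ and $j>d_Y$, argue likewise given $L^TX$ and $y_1,\dots,y_{j-1}$. Hence $T_\infty$ has the law of $T_*$, whatever the material covariance matrix.

If $d_Xd_Y=0$, then (2.2) gives $T=T_\infty$. Assume now that $d_X,d_Y\ge1$. Let $S_1$ be the material sample covariance matrix, and put
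$$M_1=\min_v\log(v^TS_1v\cdot v^TS_1^{-1}v).$$
The minimum is over unit material vectors $v$ supported on the predictors alone or on the responses alone. Multiply the material variables by $t$ and call the resulting statistic $T^{(t)}$. We claim that
$$\liminf_{t\to\infty}T^{(t)}\ge\min(T_\infty,M_1).\tag{E.1}$$

Consider any decomposition of $\mathbb R^{p+r}$ as a direct sum of three subspaces. Define its *cost* as minus the log determinant of the $S_C$-Gram matrix of the union of their $S_C$-orthonormal bases. The cost is continuous, and for the orthogonal decomposition determined by $(G,H)$ it equals $F(G,H)$. The eigenvalues of this Gram matrix are at most 3. Hence bounded cost implies that the three associated oblique projections are bounded.

Let $P_0,P_1,P_2$ be the orthogonal projections attaining $T^{(t)}$, with $P_1$ and $P_2$ corresponding to $G_0$ and $H_0$. Let $D_t$ multiply the material coordinates by $t$. Then $T^{(t)}$ is the cost, for the unscaled data, of the projections $D_tP_jD_t^{-1}$.

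Suppose the limit inferior is finite, and pass to a sequence attaining it along which these projections converge. Their upper right blocks are $t$ times those of $P_j$, so the off-diagonal blocks of $P_j$ tend to zero. The limits are therefore block upper triangular. Their material diagonal blocks $E_0,E_1,E_2$ are orthogonal projections summing to the identity, and the $j$th limiting subspace contains the range of $E_j$.

If $E_1=E_2=0$, the limiting subspace with index 0 is the material space. The other two are complements of $\mathrm{span}(L)$ and $\mathrm{span}(R)$ in the predictor and response spaces. Identity (2.2) holds for the cost of such a decomposition too, so the cost is at least $T_\infty$.

Otherwise suppose $E_1\ne0$, the case $E_2\ne0$ being the same. The cost is at least the value of $\mathcal I$ between the ranges of $E_1$ and $E_0+E_2$. Let $v$ be a unit eigenvector of the compression of $S_1$ to the range of $E_1$. It is uncorrelated with its orthogonal complement within that range. By the chain rule, the cost is at least the value of $\mathcal I$ between $v$ and its orthogonal complement in the material space. This value is $\log(v^TS_1v\cdot v^TS_1^{-1}v)\ge M_1$, which proves (E.1).

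Finally, choose a positive definite $A$ on the material space with no eigenvector supported on the predictors alone or the responses alone. Take the material covariance matrix to be $A^j$. For each admissible $v$, the product $v^TA^jv\cdot v^TA^{-j}v$ increases to infinity with $j$. By compactness it does so uniformly in $v$.

Since $S_1=A^{j/2}S_*A^{j/2}$, where the law of $S_*$ is free of $j$, we get $M_1\to\infty$ in probability. By (E.1) and Fatou's lemma,
$$\sup\Pr(T>x)\ge\Pr(T_*>x)-\Pr(M_1\le x).$$
Letting $j\to\infty$ proves Theorem 2. □

### E.3 Corollary 1

The density of $-\log B_{ij}$ is proportional to $e^{-(n-i-j)y/2}(1-e^{-y})^{-1/2}$, and $y/(1-e^{-y})$ is increasing. Hence $\chi^2_1/(n-i-j)\preceq-\log B_{ij}$. By Theorem 2,
$$\alpha_n\ge\Pr\Big\{\sum_{(i,j)}\Big(1+\frac{i+j}n\Big)z_{ij}^2>\chi^2_{k,\alpha}\Big\}>\alpha,$$
where the $z_{ij}$ are independent standard normal variables.

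The average of $i+j$ over these $k$ pairs is at least $(p+r)/2$. So at least a third of them have $i+j\ge(p+r)/4$. Suppose $(p+r)\sqrt k/n\ge4\epsilon>0$ along a subsequence. Then at least $k/3$ of the weights are at least $1+\epsilon/\sqrt k$. Pass to a further subsequence on which $k$ is constant or tends to infinity. In the first case $\alpha_n$ is clearly bounded away from $\alpha$. In the second, the same conclusion follows from the central limit theorem and the law of large numbers.

Conversely, suppose $(p+r)\sqrt k=o(n)$ and $\delta=O(p+r)$. Then
$$x=(m/n)\chi^2_{k,\alpha}=\chi^2_{k,\alpha}-o(\sqrt k),$$
and eventually $x\ge\max(k,2)$. On that range the density of $\chi^2_k$ is $O(k^{-1/2})$. Theorem 1 gives $\alpha_n\le\Pr(\chi^2_k>x)=\alpha+o(1)$. □
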